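# A Short Proof of the Risk Bound for Combining Factorial Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the risk bound of Chen, Giannakouros and Yang for the sequentially weighted ARM (Adaptive Regression by Mixing) estimator in a balanced factorial design. The assumptions are theirs: Gaussian errors with variance $\sigma^2$, candidate cell means within $\sqrt\tau\,\sigma$ of the truth, and variance estimates between $\xi_1\sigma^2$ and $\xi_2\sigma^2$. The proof follows the logarithm of a single weight and uses only Jensen's inequality and elementary calculus. It also reduces the multiplicative factor in the bound from $1+\xi_2+9\tau/2$ to $\xi_2+\tau$.

*Key words:* adaptive regression by mixing, ANOVA, exponential weights, model combining, risk bound

## 1 Introduction

When several models fit a factorial experiment about equally well, one may average their estimates instead of choosing among them. One then wants to know how much worse the average can be than the best candidate. Chen, Giannakouros and Yang (2007, Theorem 1) answered this for a sequentially weighted form of the ARM method of Yang (2001). Under Gaussian errors and two boundedness conditions, they bounded its risk by a multiple of the risk of any candidate, plus a term logarithmic in the number of models and a term for variance estimation.

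Their proof, which follows Yang (2001, 2004), is the simplest earlier proof of this theorem that we know. It factors a mixture of joint densities to bound a sum of Kullback–Leibler divergences. It then passes to Hellinger distances, and from these to differences of means by a lemma quoted from Yang (2004). That lemma in turn calls for a bound on the variance of a normal mixture. Nishiyama (2020) found the sharp inequality of this Hellinger type, but using it leaves all these steps in place. Cheng et al. (2015) obtained risk bounds of a similar form for heavy-tailed errors.

Short arguments are known for related estimators. Juditsky et al. (2008) treat averaged exponential weights under a concavity condition involving a tuning constant. Høgsgaard et al. (2026) treat unaveraged weights for a class of bounded losses when the tuning constant is large enough. Both papers assume identically distributed data and weight the candidates by the same loss that defines the risk. ARM weights each model by a likelihood with its own estimated variance but is judged by squared error, so their theorems do not directly give the bound considered here.

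We show that the Hellinger steps are unnecessary. Whenever the combined estimate is much less accurate than a candidate whose variance is well estimated, the logarithm of that candidate's weight increases in expectation. With $K$ models, a weight starts at $1/K$ and never exceeds 1, so the total increase is at most $\log K$. Making this observation quantitative proves the theorem, under the same assumptions and with smaller constants.

The devices used are classical. Telescoping logarithms is the standard way to analyze exponential weights (Catoni, 2004; Cesa-Bianchi and Lugosi, 2006), and it underlies the original proof as well. Juditsky et al. (2008, Theorem 4.2) also follow it with Jensen's inequality for the logarithm. Our inequality (3) is an instance of the transportation argument of Bobkov and Götze (1999), which rests on the Donsker–Varadhan variational formula (see Boucheron et al., 2013, Chapter 4). Russo and Van Roy (2016) use that argument to bound squared differences of means in Bayesian sequential learning. The second derivative calculation is the usual proof of the lemma of Hoeffding (1963). Our contribution is to apply these devices to the ARM mixture. None of the cited results is assumed in the proof.

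Section 2 describes the model and the estimator. Section 3 states the risk bound, and section 4 compares the two proofs. The complete proof is in the appendix.

## 2 Problem Setup

Number the cells of a balanced factorial design by $r=1,\dots,N$. The observations are
$$Y_{r,j}=\mu_r+\epsilon_{r,j},\qquad j=1,\dots,J,$$
where the errors are independent $N(0,\sigma^2)$ variables and $\sigma^2>0$ is unknown. For $\mathbf a\in\mathbb R^N$, write $\|\mathbf a\|^2=N^{-1}\sum_r a_r^2$ and $\|\mathbf a\|_\infty=\max_r|a_r|$. An estimator $\hat{\boldsymbol\mu}$ of $\boldsymbol\mu=(\mu_1,\dots,\mu_N)$ has risk $E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2$.

The estimator in the theorem of Chen et al. (2007) combines $K$ candidate models as follows.

**Algorithm**

- *Step 1.* Independently of the responses, divide each cell into $J_1\ge1$ observations for fitting and $J_2=J-J_1\ge1$ observations for weighting. Call the two parts of the data $Z^{(1)}$ and $Z^{(2)}$, and put $n_2=NJ_2$.

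- *Step 2.* For each model $k$, compute estimates $\hat{\boldsymbol\mu}^{(k)}$ and $\hat\sigma_k^2$ from $Z^{(1)}$.

- *Step 3.* List $Z^{(2)}$ in a fixed order, for example cell by cell, as $y_1,\dots,y_{n_2}$. Let $m_i$ and $\hat m_i^{(k)}$ be the coordinates of $\boldsymbol\mu$ and $\hat{\boldsymbol\mu}^{(k)}$ at the cell of $y_i$. For $1\le i\le n_2+1$, define weights by
$$W_{k,i}\ \propto\ \prod_{l<i}\frac1{\hat\sigma_k}\exp\left(-\frac{(y_l-\hat m_l^{(k)})^2}{2\hat\sigma_k^2}\right),\qquad \sum_{k=1}^KW_{k,i}=1.$$

- *Step 4.* Put $\tilde m_i=\sum_kW_{k,i}\hat m_i^{(k)}$ for $i\le n_2$. The combined estimate $\tilde\mu_r$ is the average of the $J_2$ values $\tilde m_i$ belonging to cell $r$.

**Remarks:**

(1) The initial weights are $W_{k,1}=1/K$. The weights with $i=n_2+1$ appear only in the proof.

(2) For applications, Chen et al. recommend a variant whose weights are computed from all of $Z^{(2)}$ at once. Neither their theorem nor the one below concerns that variant.

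## 3 A Risk Bound for ARM

We keep both conditions of Chen et al. (2007).

**Condition 1:** For some constant $\tau>0$, almost surely $\|\hat{\boldsymbol\mu}^{(k)}-\boldsymbol\mu\|_\infty\le\sqrt\tau\,\sigma$ for every $k$.

**Condition 2:** For some constants $0<\xi_1\le1\le\xi_2<\infty$, almost surely $\xi_1\le\hat\sigma_k^2/\sigma^2\le\xi_2$ for every $k$.

**Theorem 1:** *In the Gaussian setting of section 2, under Conditions 1 and 2,*
$$E\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2\le A\min_{1\le k\le K}\left(\frac{2\sigma^2\log K}{n_2}+\frac1{\xi_1}E\|\hat{\boldsymbol\mu}^{(k)}-\boldsymbol\mu\|^2+\frac{C}{\sigma^2}E(\hat\sigma_k^2-\sigma^2)^2\right)\tag{1}$$
*with $A=\xi_2+\tau$ and $C=1/(2\xi_1^2)$. In particular, (1) holds with*
$$A=1+\xi_2+\frac{9\tau}2,\qquad C=\frac{1/\xi_2-1+\log\xi_2}{\xi_1^2(1/\xi_2-1)^2}.\tag{2}$$

At $\xi_2=1$, the last quotient is read as its limit $1/(2\xi_1^2)$. With the constants (2), this is exactly Theorem 1 of Chen et al. (2007).

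As $\tau\to0$ and $\xi_2\to1$, the factor $\xi_2+\tau$ tends to 1, whereas the factor in (2) tends to 2. No factor below 1 is possible in general: if $K=1$, $\hat\sigma_1^2=\sigma^2$ and $\xi_1=1$, the left side of (1) equals the expression in parentheses.

## 4 Summary and Conclusion

Under Gaussian errors and Conditions 1 and 2, the risk bound follows by summing one inequality for the change in a log weight, namely (6) below. The two proofs share the telescoping principle, the expected normal log likelihood and the final averaging within cells. They differ in three ways.

- The original proof reaches squared error in four steps: a comparison of Kullback–Leibler and Hellinger distances, Lemma 1 of Yang (2004), a bound on the variance of the mixture, and a bound on the resulting random denominator. Here one application of Jensen's inequality and one second derivative replace all four, including the proof of the quoted lemma.

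- Only one observation is considered at a time. The update rule for the weights replaces the joint densities and their factorization.

- The inequality for the variance term, which the original proof leaves to the reader, is replaced by the integral in (5). The same integral gives the comparison with the constants (2).

Removing the Hellinger step also explains the better limiting factor. For the densities $p$ and $q$ of $N(0,1)$ and $N(d,1)$, the Kullback–Leibler divergence is $d^2/2$, while $\int(\sqrt p-\sqrt q)^2=2(1-e^{-d^2/8})\le d^2/4$. That step therefore loses a factor of 2 even when there is only one model.

## Appendix: Proof of Theorem 1

Standardize by setting
$$z_i=\frac{y_i-m_i}\sigma,\qquad d_{k,i}=\frac{\hat m_i^{(k)}-m_i}\sigma,\qquad \tilde d_i=\frac{\tilde m_i-m_i}\sigma,\qquad v_k=\frac{\hat\sigma_k^2}{\sigma^2}.$$
Then $\tilde d_i=\sum_kW_{k,i}d_{k,i}$, and the conditions say that $d_{k,i}^2\le\tau$ and $\xi_1\le v_k\le\xi_2$.

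Fix $i\le n_2$. Let $E_i$ denote expectation given the split, $Z^{(1)}$ and $y_1,\dots,y_{i-1}$. Under this conditioning $z=z_i$ has the standard normal density $\phi$, while $W_k=W_{k,i}$, $d_k=d_{k,i}$ and $v_k$ are constants. Let $f_k$ be the $N(d_k,v_k)$ density, and let $g=\sum_kW_kf_k$. By Step 3,
$$\frac{W_{k,i+1}}{W_{k,i}}=\frac{f_k(z)}{g(z)}.$$
We compare $g$ and $f_k$ in turn with $\phi$. All the logarithms are integrable, since $|\log f_k(z)|\le c(1+z^2)$ for a nonrandom $c$, and $g$ lies between $\min_kf_k$ and $\max_kf_k$.

*The mixture.* Put $\psi(t)=\log\sum_kW_ke^{-td_k}$. Then $\psi(0)=0$, $\psi'(0)=-\tilde d_i$ and
$$\psi''(t)=\frac{\sum_kW_ke^{-td_k}d_k^2}{\sum_kW_ke^{-td_k}}-\psi'(t)^2\le\tau,$$
so $\psi(t)\le-t\tilde d_i+\tau t^2/2$ for all real $t$. Using $E_iz=0$, then Jensen's inequality, then the normal moment generating function, we get
$$\begin{aligned}
E_i\log\frac{g(z)}{\phi(z)}&=E_i\log\frac{e^{-tz}g(z)}{\phi(z)}\le\log\int e^{-tx}g(x)\,dx\\
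&=\log\sum_kW_ke^{-td_k+v_kt^2/2}\le-t\tilde d_i+\frac{(\xi_2+\tau)t^2}2 .
\end{aligned}$$
The choice $t=\tilde d_i/(\xi_2+\tau)$ gives
$$2E_i\log\frac{g(z)}{\phi(z)}\le-\frac{\tilde d_i^{\,2}}{\xi_2+\tau}.\tag{3}$$

*One candidate.* Fix $k$. Since $E_i(z-d_k)^2=1+d_k^2$,
$$2E_i\log\frac{f_k(z)}{\phi(z)}=-\frac{d_k^2}{v_k}-h(v_k),\tag{4}$$
where
$$h(v)=\frac1v-1+\log v=\int_1^v\frac{u-1}{u^2}\,du\le\frac{(v-1)^2}{2\xi_1^2}\qquad\text{for }v\ge\xi_1.\tag{5}$$
The inequality holds because every $u$ between 1 and $v$ is at least $\xi_1$.

*Summation.* Subtracting (3) from (4) and using (5) yields
$$2E_i\log\frac{W_{k,i+1}}{W_{k,i}}\ \ge\ \frac{\tilde d_i^{\,2}}{\xi_2+\tau}-\frac{d_{k,i}^2}{\xi_1}-\frac{(v_k-1)^2}{2\xi_1^2}.\tag{6}$$
Take expectations and sum over $i=1,\dots,n_2$. The left side telescopes to $2E\log(KW_{k,n_2+1})\le2\log K$. Each cell occurs $J_2$ times and the square function is convex, so
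$$\frac{\sigma^2}{n_2}\sum_id_{k,i}^2=\|\hat{\boldsymbol\mu}^{(k)}-\boldsymbol\mu\|^2,\qquad\frac{\sigma^2}{n_2}\sum_i\tilde d_i^{\,2}\ge\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2.$$
Multiplying the summed inequality by $\sigma^2/n_2$ therefore gives
$$\frac{2\sigma^2\log K}{n_2}\ge\frac{E\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2}{\xi_2+\tau}-\frac{E\|\hat{\boldsymbol\mu}^{(k)}-\boldsymbol\mu\|^2}{\xi_1}-\frac{E(\hat\sigma_k^2-\sigma^2)^2}{2\xi_1^2\sigma^2}.$$
As $k$ was arbitrary, (1) holds with $A=\xi_2+\tau$ and $C=1/(2\xi_1^2)$.

Finally, taking $v=\xi_2$ and using $u\le\xi_2$ in the integral in (5) gives $h(\xi_2)\ge(1/\xi_2-1)^2/2$. Thus both constants in (2) are at least as large as those just obtained. ∎

## References

Bobkov, S. G., Götze, F., 1999. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* 163, 1–28.

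Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford.

Catoni, O., 2004. Statistical Learning Theory and Stochastic Optimization. Lecture Notes in Mathematics 1851. Springer, Berlin.

Cesa-Bianchi, N., Lugosi, G., 2006. Prediction, Learning, and Games. Cambridge University Press, Cambridge.

Chen, L., Giannakouros, P., Yang, Y., 2007. Model combining in factorial data analysis. *Journal of Statistical Planning and Inference* 137, 2920–2934.

Cheng, G., Wang, S., Yang, Y., 2015. Forecast combination under heavy-tailed errors. arXiv:1508.06359.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Høgsgaard, M. M., Rebeschini, P., Wegel, T., 2026. Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

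Juditsky, A., Rigollet, P., Tsybakov, A. B., 2008. Learning by mirror averaging. *Annals of Statistics* 36, 2183–2206.

Nishiyama, T., 2020. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548.

Russo, D., Van Roy, B., 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17 (68), 1–30.

Yang, Y., 2001. Adaptive regression by mixing. *Journal of the American Statistical Association* 96, 574–588.

Yang, Y., 2004. Combining forecasting procedures: some theoretical results. *Econometric Theory* 20, 176–222.
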